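# The Worst-Case Rate of Last-Iterate SVRG without Convex Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-distributed SVRG (FD-SVRG), like most implementations of SVRG, runs a fixed number $M$ of inner steps and takes the last iterate as the next snapshot. Zhang, Zhao, Gao and Li proved that this scheme converges linearly when the objective is $\mu$-strongly convex and its components are $L$-smooth, but possibly nonconvex. With $\kappa=L/\mu$, their bound needs a step size $\eta=O(1/(\kappa L))$ and $M=\Omega(\kappa^2)$. Under the same assumptions, we show that the true step-size threshold has order $\max\{1/(\kappa L),1/(L\sqrt M)\}$. Below the threshold, the worst-case rate is that of $M$ exact gradient steps plus an explicit noise term. For a given variance parameter, we determine this term up to a factor that tends to one. Contraction of the squared distance in every epoch has a different threshold, in which $M$ is replaced by $M\log M$. We also obtain matching upper and lower bounds on the gradient and communication cost of the method.

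## 1 Introduction

Stochastic variance reduced gradient (SVRG; Johnson & Zhang, 2013) is a standard method for minimizing an average of $N$ smooth functions. Each epoch computes one full gradient at a snapshot point and uses it to correct the stochastic gradients of an inner loop. For linear models with many features, Zhang et al. (2018) distribute this computation by features. The resulting method, FD-SVRG, exchanges only inner products.

Analyses of SVRG fall into three groups according to how an epoch ends. The first takes an averaged or randomly selected iterate as the next snapshot. The second ends the epoch at a geometrically distributed time. The third fixes the epoch length and keeps the last iterate. This last rule, known as Option I, is the one used by FD-SVRG and studied in Theorem 1 of Zhang et al. (2018). For nonconvex components, its known guarantees are polynomially weaker than those for geometric epochs. We know of no analysis that identifies its actual rate.

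In this paper, we determine that rate without changing the algorithm or adding assumptions. Our contributions are as follows.

- We show that the worst-case rate per epoch is
$$(1-\eta\mu)^{2M}+\bigl(1+O(\tau^{1/4})\bigr)\,\eta^2\delta^2\sum_{k=0}^{M-1}\bigl((1-\eta\mu)^k-(1-\eta\mu)^{M-1}\bigr)^2 .$$
Here $\delta$ is a variance parameter and $\tau\asymp\min\{\eta^2\delta^2M,\eta\delta^2/\mu\}$. The formula holds uniformly for $\tau\le1/32$, and the method can diverge for $\tau\ge32$ (Theorem 1).
- We find the order of the largest step size for which every epoch contracts the mean squared distance to the optimum. It can be smaller than the convergence threshold by a factor $\sqrt{\log M}$ (Theorem 2).
- We extend linear convergence at step size $\Theta(1/(L\sqrt M))$ to nonsmooth regularizers (Theorem 3).
- We prove that the optimally tuned method needs $\Theta\bigl(N/\log(1+\sqrt N/\kappa)\bigr)$ gradients per unit of $\log(1/\epsilon)$ (Theorem 4). For $\kappa\ge\sqrt N$ this is $\Theta(\sqrt N\kappa)$. The earlier bounds for fixed epochs give $O(\min\{\kappa^2,N^{2/3}\kappa\})$.

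The lower bounds concern this algorithm with constant parameters, and their instances may have nonconvex components.

## 2 Problem Formulation

We consider
$$\min_{w\in\mathbb R^d} f(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad N\ge2,$$
with differentiable $f_i$ and minimizer $w^*$. In linear classification, $f_i(w)=\varphi_i(w^Tx_i)+g(w)$, where $x_i$ is a feature vector, $\varphi_i$ is a loss and $g$ is a regularizer. A function is called $L$-smooth if its gradient is $L$-Lipschitz.

We use two classes of problems. In both, $N$ is fixed and $d$ is arbitrary.

- $\mathcal S(\mu,L)$: $f$ is $\mu$-strongly convex and each $f_i$ is $L$-smooth. This is the setting of Zhang et al. (2018).
- $\mathcal F(\mu,L,\delta)$, with $\delta>0$: $f$ is $\mu$-strongly convex and $L$-smooth, and for all $u,v$,
$$\frac1N\sum_{i=1}^N\|\nabla f_i(u)-\nabla f_i(v)-\nabla f(u)+\nabla f(v)\|^2\le\delta^2\|u-v\|^2 .$$

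A variance is at most the second moment, so $\mathcal S(\mu,L)\subset\mathcal F(\mu,L,L)$. We write $\kappa=L/\mu$. Logarithms are natural, and unspecified constants are absolute.

## 3 Related Work

We review the results that allow nonconvex components, and then the sources of our tools.

### 3.1 Fixed Epochs with Last-Iterate Snapshots

Tan et al. (2016) proved linear convergence of Option I. On $\mathcal S(\mu,L)$, Zhang et al. (2018) obtained the factor
$$(1-\mu\eta+2L^2\eta^2)^M+\frac{2L^2\eta}{\mu-2L^2\eta}$$
per epoch. Hu et al. (2018, Appendix C) obtained the same expression with $2\mu$ in place of $\mu$. Both bounds give a contraction only when $\eta=O(1/(\kappa L))$ and $M=\Omega(\kappa^2)$. They yield $O((N+\kappa^2)\log(1/\epsilon))$ gradients.

Analyses under the Polyak–Łojasiewicz condition give $O((N+N^{2/3}\kappa)\log(1/\epsilon))$ gradients, using restarts or mini-batches (Reddi et al., 2016; Li & Li, 2022).

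### 3.2 Modified Snapshot Rules

Allen-Zhu & Yuan (2016) treat averaged snapshots and obtain a $\kappa^2$ dependence on $\mathcal S(\mu,L)$.

The closest work to ours is that of Allen-Zhu (2018). With geometric epoch lengths of mean $M$, he allows $\eta\asymp1/(L\sqrt M)$ and obtains $O((N+\sqrt N\kappa)\log(1/\epsilon))$ gradients. His proof uses a telescoping identity of the geometric distribution, although his experiments use fixed lengths. For the same randomized method, Hannah et al. (2018, Theorem 3) derive the rate $(1+\eta\mu M/2)^{-1}$ and a gradient count of the order that appears in our Theorem 4.

Our results apply to fixed lengths and are two-sided. For small $\eta\mu M$, our decay exponent is about $2\eta\mu M$ instead of $\eta\mu M/2$, and it is optimal. Adding momentum gives a different algorithm, with complexity $O((N+N^{3/4}\sqrt\kappa)\log(1/\epsilon))$ (Allen-Zhu, 2018). Our lower bounds do not apply to it.

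### 3.3 Proof Techniques

We bound the variance by the distance to the snapshot, as do Reddi et al. (2016) and Allen-Zhu (2018). The use of a Moreau envelope as a potential for stochastic methods follows Davis & Drusvyatskiy (2019). We take the envelope of $f$ minus its quadratic lower bound, at the time scale of one epoch, and combine it with the distance to the optimum.

Planar convex functions whose gradient curves turn around the minimizer appear in Daniilidis et al. (2010). Lemma 2 is a quantitative discrete example of this behavior.

## 4 Last-Iterate SVRG

### 4.1 Learning Algorithm

Epoch $t$ starts from $\tilde w_0=w_t$ and performs
$$\tilde w_{m+1}=\tilde w_m-\eta\bigl(\nabla f_{i_m}(\tilde w_m)-\nabla f_{i_m}(\tilde w_0)+\nabla f(\tilde w_0)\bigr),\qquad 0\le m<M,\tag{1}$$
with independent uniform indices $i_m$. It then sets $w_{t+1}=\tilde w_M$. In FD-SVRG, each of $q$ workers holds a block of coordinates, and partial inner products are summed over a tree. The iterates are exactly those of (1).

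For a class $\mathcal C$, define the worst-case rate and the worst-case factor of one epoch by
$$\rho(\mathcal C)=\sup\limsup_{t\to\infty}\bigl(\mathbb E\|w_t-w^*\|^2\bigr)^{1/t},\qquad 
\rho_1(\mathcal C)=\sup\frac{\mathbb E\|w_1-w^*\|^2}{\|w_0-w^*\|^2}.$$
The suprema range over problems in $\mathcal C$ and over $w_0\ne w^*$. Clearly $\rho\le\rho_1$.

### 4.2 Convergence Analysis

Set
$$a=1-\eta\mu,\qquad b=\eta^2\delta^2,\qquad s=\eta\mu M,\qquad \theta=bM,\qquad z=1-a^M,$$
$$\tau=b\sum_{k=0}^{M-1}a^k=\frac{\eta\delta^2}{\mu}z,\qquad \nu=b\sum_{k=0}^{M-1}(a^k-a^{M-1})^2 .$$
For $M\ge2$ and $0<a<1$, Lemma 1 in Appendix A gives
$$z\ge\tfrac12\min\{s,1\},\qquad \tfrac12\min\Bigl\{\theta,\frac{\eta\delta^2}\mu\Bigr\}\le\tau\le\min\Bigl\{\theta,\frac{\eta\delta^2}\mu\Bigr\},\qquad \frac{\tau z^2}8\le\nu\le\tau z^2.\tag{2}$$

**Theorem 1.** *Let $L\ge2\mu$, $0<\eta\le1/L$, $M\ge2$ and $\mathcal F=\mathcal F(\mu,L,\delta)$.*

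*(a) If $\tau\le1/32$, then for every problem in $\mathcal F$ and every $t\ge0$,*
$$\mathbb E\|w_t-w^*\|^2\le2\bar\rho^{\,t}\|w_0-w^*\|^2,\qquad \bar\rho=\max\{a^{2M}+5\nu,\ 19\tau\}\le1-\tfrac25z .$$

*(b) There is an absolute constant $C$ such that, if $\tau\le1/32$,*
$$a^{2M}+\nu\le\rho(\mathcal F)\le a^{2M}+(1+C\tau^{1/4})\,\nu .$$

*(c) If $\tau\ge32$ and $\delta\le L$, then $\rho(\mathcal F)>1$.*

*Proof.* **Step 1: one epoch.** Translate so that $w^*=0$ and $f(0)=0$. Condition on the start of an epoch, and write $u_m=\tilde w_m$ and $X=\|u_0\|^2$. Let
$$h(u)=f(u)-\tfrac\mu2\|u\|^2,\qquad \gamma=\eta/a,\qquad G(u)=u-\gamma\nabla h(u).$$
The function $h$ is convex, nonnegative and $(L-\mu)$-smooth, with $h(0)=0$. Also $a\ge1/2$, and $\eta L\le1$ gives $\gamma(L-\mu)\le1$. Hence $G$ is nonexpansive, and for all $u,v$,
$$h(G(u))\le h(u)-\tfrac\gamma2\|\nabla h(u)\|^2,\tag{3}$$
$$\|G(u)-v\|^2\le\|u-v\|^2+2\gamma\bigl(h(v)-h(G(u))\bigr),\tag{4}$$
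$$\|G(u)\|^2\le\|u\|^2-2\gamma h(u).\tag{5}$$
Inequality (3) is the descent lemma. For (4), expand the square and use convexity and (3). For (5), use $\langle\nabla h(u),u\rangle\ge h(u)+\frac\gamma2\|\nabla h(u)\|^2$, which holds because $h$ is convex and $1/\gamma$-smooth with minimum $h(0)=0$.

The update (1) reads
$$u_{m+1}=aG(u_m)+\zeta_m,\qquad \mathbb E_m\zeta_m=0,\qquad \mathbb E_m\|\zeta_m\|^2\le b\|u_m-u_0\|^2,\tag{6}$$
where $\mathbb E_m$ conditions on the past. Define
$$\sigma_m=\mathbb E\|\zeta_m\|^2,\qquad Y_m=\mathbb E\|u_m-u_0\|^2,\qquad n_m=\sum_{j<m}a^{2(m-1-j)}\sigma_j,$$
$$P_m=\mathbb E\bigl[\|u_m\|^2-\|G(u_m)\|^2\bigr],\qquad D=\sum_{m<M}a^{2(M-m)}P_m .$$
Then $\sigma_m\le bY_m$ and $P_m\ge2\gamma\mathbb Eh(u_m)\ge0$. Unrolling $\mathbb E\|u_{m+1}\|^2=a^2(\mathbb E\|u_m\|^2-P_m)+\sigma_m$ gives
$$\mathbb E\|u_M\|^2=a^{2M}X-D+n_M.\tag{7}$$

**Step 2: the envelope at the end of the epoch.** Let $\Lambda=\sum_{k<M}a^k$ and
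$$H(u)=\min_v\bigl\{\|u-v\|^2+2\eta\Lambda h(v)\bigr\}.$$
Taking $v=0$ and $v=u$ shows that $0\le H(u)\le\min\{\|u\|^2,2\eta\Lambda h(u)\}$. Let $p$ be the minimizer for $u$. We need three further facts.

- $H(au)\le aH(u)$. Take $v=ap$ and use $h(ap)\le ah(p)$.
- $\mathbb EH(u+\zeta)\le H(u)+\mathbb E\|\zeta\|^2$ whenever $\mathbb E\zeta=0$. Take $v=p$.
- $H(G(u))\le H(u)$. If $h(G(u))\ge h(p)$, then (4) gives $\|G(u)-p\|\le\|u-p\|$, and we take $v=p$. Otherwise take $v=G(u)$.

Together they give $\mathbb EH(u_{m+1})\le a\mathbb EH(u_m)+\sigma_m$. Moreover, $\mathbb EH(u_j)\le2\eta\Lambda\mathbb Eh(u_j)\le a\Lambda P_j$. Thus, for each $j<M$,
$$\mathbb EH(u_M)\le a^{M-j+1}\Lambda P_j+\sum_{m=j}^{M-1}a^{M-1-m}\sigma_m .$$
Average these inequalities with the weights $\pi_j=a^{M-1-j}/\Lambda$, which sum to one. Since $\sum_{j\le m}\pi_j\le a^{M-1-m}$, we obtain
$$\mathbb EH(u_M)\le D+n_M .$$
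The term $D$ appears with the opposite sign in (7). Therefore, for $0\le\beta\le1$,
$$\mathbb E\bigl[\|u_M\|^2+\beta H(u_M)\bigr]\le a^{2M}X+(1+\beta)n_M.\tag{8}$$

**Step 3: the envelope at the start controls the noise.** Let $H_0=H(u_0)$, let $p$ be the minimizer for $u_0$, and put $Q_m=\mathbb E\|u_m-a^mp\|^2$. By (6), and (4) with $v=a^mp$,
$$Q_{m+1}\le a^2Q_m+2\eta a^{m+1}h(p)+\sigma_m .$$
Hence, for $m\le M$,
$$Q_m\le a^{2m}\|u_0-p\|^2+2\eta a^m\Lambda h(p)+n_m\le a^mH_0+n_m .$$
As $\|u_0-p\|^2\le H_0$, this gives $\mathbb E\|u_m-a^mu_0\|^2\le4a^mH_0+2n_m$. By Young's inequality, for any $0<\xi<1$,
$$Y_m\le\frac{(1-a^m)^2X}{1-\xi}+\frac{4a^mH_0+2n_m}{\xi}.$$
For $1\le m\le M$ we have
$$b\sum_{j<m}a^{2(m-1-j)}(1-a^j)^2=b\sum_{k<m}(a^k-a^{m-1})^2\le\nu,\qquad b\sum_{j<m}a^{2(m-1-j)}a^j\le\tau a^{m-1},$$
and also $b\sum_{j<m}a^{2(m-1-j)}\le\tau$. Writing $\bar n=\max_{m\le M}n_m$, we conclude that
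$$n_m\le\frac{\nu X}{1-\xi}+\frac{4\tau a^{m-1}H_0+2\tau\bar n}{\xi}.\tag{9}$$

**Step 4: proof of (a).** With $\xi=1/2$ and $\tau\le1/32$, inequality (9) gives $\bar n\le2\nu X+8\tau H_0+\bar n/8$. So
$$\bar n\le\tfrac{16}7\nu X+\tfrac{64}7\tau H_0.\tag{10}$$
Now (8) with $\beta=1$ yields
$$\mathbb E\bigl[\|u_M\|^2+H(u_M)\bigr]\le(a^{2M}+5\nu)X+19\tau H_0\le\bar\rho\,(X+H_0).$$
Iterate over the epochs and use $0\le H(u)\le\|u\|^2$. The bound on $\bar\rho$ follows from $19\tau<3/5$ and $a^{2M}+5\nu\le1-z+5z/32$.

**Step 5: the upper bound in (b).** Let $\rho_0=a^{2M}+\nu$. We claim that $\tau\le16\rho_0$. This is immediate if $a^M\ge1/4$, and otherwise (2) gives $\nu\ge9\tau/128$. Since $a^{M-1}\le2\sqrt{\rho_0}$ and $16\sqrt\tau\le3$, it follows that
$$\tau a^{M-1}\le8\sqrt\tau\rho_0,\qquad \tau^2\le3\sqrt\tau\rho_0 .$$
By (10), $\bar n\le3\nu X+10\tau H_0$. Substituting into (9) gives
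$$n_M\le\Bigl(\frac1{1-\xi}+\frac{6\tau}\xi\Bigr)\nu X+\frac{92\sqrt\tau}{\xi}\rho_0H_0 .$$

Suppose first that $\tau\le24^{-4}$, and take $\beta=\xi=12\tau^{1/4}\le1/2$. Then
$$(1+\beta)\frac{92\sqrt\tau}{\beta}\le\beta,\qquad (1+\beta)\Bigl(\frac1{1-\beta}+\frac{6\tau}\beta\Bigr)\le(1+\beta)\Bigl(1+2\beta+\frac\beta{24}\Bigr)\le1+5\beta .$$
By (8), the potential $\|u\|^2+\beta H(u)$ contracts in expectation by the factor $a^{2M}+(1+60\tau^{1/4})\nu$ in each epoch.

For $24^{-4}<\tau\le1/32$, it suffices to show that $\bar\rho\le a^{2M}+3800\nu$. This is clear if $19\tau\le a^{2M}$. Otherwise $a^{2M}<19/32$, so $z>1/5$, and (2) gives $19\tau\le3800\nu$.

**Step 6: lower bounds.** Choose numbers $\omega_1,\dots,\omega_N$ with mean $0$, mean square $1$ and $|\omega_i|\le5/4$. For even $N$, use $\pm1$. For odd $N$, use one zero and $\pm\sqrt{N/(N-1)}$. On $\mathbb R$, let
$$f_i(w)=\tfrac12(\mu+\delta\omega_i)w^2.\tag{11}$$
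This problem lies in $\mathcal F$. It has $D=0$, $\mathbb Eu_m=a^mu_0$ and $\sigma_m=bY_m\ge b(1-a^m)^2X$. By (7), every epoch multiplies the mean squared distance by at least $a^{2M}+\nu$, whatever the value of $\tau$. This completes (b).

For (c), use (11) with $\mu'=\max\{\mu,1/(\eta M)\}$ in place of $\mu$. We have $\mu'\le L$, because $32\le\tau\le\eta^2L^2M\le\eta LM$. For this instance, $z'\ge1-1/e$ and $\eta\delta^2/\mu'=\min\{\theta,\eta\delta^2/\mu\}\ge32$. By (2), $\nu'\ge4(1-1/e)^3>1$. ∎

The term $a^{2M}$ is the worst-case rate of $M$ exact gradient steps. When $s\le1$, the noise adds only $\Theta(\theta s^2)$, while the progress $1-a^{2M}$ has order $s$. The noise term of Zhang et al. (2018) has order at least $\theta/s$ with $\delta=L$, so it is larger by a factor of order at least $s^{-3}$.

**Corollary 1.** *Let $\kappa\ge4$, $M\ge2$, $\mathcal S=\mathcal S(\mu,L)$ and*
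$$\eta_*=\max\Bigl\{\frac1{\kappa L},\frac1{L\sqrt M}\Bigr\}.$$
*If $\eta\le\eta_*/32$, then Theorem 1(a) holds on $\mathcal S$ with $\delta=L$. If $\eta\ge576\,\eta_*$, then $\rho(\mathcal S)>1$.*

*Proof.* The first claim follows from (2). If $\eta>2/L$, the method diverges on $f_i(w)=Lw^2/2$. If $576\eta_*\le\eta\le2/L$, apply Theorem 1(c) to $\mathcal F(\mu,L/2,L/3)$, for which
$$\tau\ge\tfrac1{18}\min\{\eta^2L^2M,\eta L\kappa\}\ge32 .$$
The instances of Step 6 for this class belong to $\mathcal S$, since $L/2+\frac54\cdot L/3\le L$. ∎

### 4.3 Contraction in a Single Epoch

The theorem of Zhang et al. (2018) bounds $\rho_1$. We now find the full range of step sizes for a bound of that form. The result also shows that the prefactor $2$ in Theorem 1(a) cannot be replaced by $1$.

**Theorem 2.** *(a) In the setting of Theorem 1, if $\theta(1+\log M)\le1/40$, then*
$$\rho_1(\mathcal F)\le a^{2M}+20\tau z^2\le1-z/2 .$$

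*(b) Let $\kappa\ge4$, $M\ge2$ and*
$$\eta_1=\max\Bigl\{\frac1{\kappa L},\frac1{L\sqrt{M\log M}}\Bigr\}.$$
*Then $\rho_1(\mathcal S)<1$ for $\eta\le\eta_1/10$, and $\rho_1(\mathcal S)>1$ for $\eta\ge C\eta_1$, where $C$ is an absolute constant.*

*Proof.* We keep the notation of Step 1 above. Let $\bar u_0=u_0$ and $\bar u_{m+1}=aG(\bar u_m)$ be the noiseless trajectory. Since $G$ is nonexpansive and $G(0)=0$,
$$\mathbb E\|u_m-\bar u_m\|^2\le n_m,\qquad Y_m\le2\mathbb E\|u_m\|^2+2X\le4X+2n_m.\tag{12}$$

**Part (a).** Note that $\tau\le\theta\le1/40$. If $a^M<1/2$, then (12) gives $\bar n\le\tau(4X+2\bar n)$. Hence $\bar n\le5\tau X\le20\tau z^2X$, and (7) gives the first inequality.

Now let $a^M\ge1/2$. Put
$$\ell=1+\log M,\qquad \bar Y=\max_{m\le M}Y_m,\qquad c_m=\gamma\|\nabla h(\bar u_m)\|,\qquad I=2\gamma\sum_{m<M}h(\bar u_m).$$
By (3) and $h(av)\le h(v)$, we have $c_m^2\le2\gamma(h(\bar u_m)-h(\bar u_{m+1}))$. Summation by parts gives $\sum_{m<M}(m+1)c_m^2\le I$. By Cauchy–Schwarz,
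$$\|\bar u_m-a^mu_0\|\le\sum_{j<m}c_j\le\sqrt{\ell I}.$$
Convexity and (12) give $h(\bar u_m)\le\mathbb Eh(u_m)+\|\nabla h(\bar u_m)\|\sqrt{n_m}$. Since $n_m\le mb\bar Y$,
$$I\le a^{-2M}D+2\sum_{m<M}c_m\sqrt{n_m}\le4D+2\sqrt{I\theta\bar Y}.$$
Thus $I\le8D+4\theta\bar Y$. Write $u_m-u_0=(u_m-\bar u_m)+(\bar u_m-a^mu_0)-(1-a^m)u_0$. Then
$$\bar Y\le3(\theta\bar Y+\ell I+z^2X)\le3z^2X+24\ell D+15\theta\ell\bar Y .$$
Using $\theta\ell\le1/40$, we obtain
$$n_M\le\tau\bar Y\le\tfrac85\tau(3z^2X+24\ell D)\le5\tau z^2X+D .$$
Again (7) gives the first inequality. The second follows from $(1-z)^2+z^2/2\le1-z/2$.

**Part (b), small steps.** Take $\delta=L$. If $\eta\le1/(10L\sqrt{M\log M})$, part (a) applies. If $\eta\le1/(10\kappa L)$, then $a^2+4b<1$. In that case, induction on
$$\mathbb E\|u_{m+1}\|^2\le(a^2+2b)\mathbb E\|u_m\|^2+2bX$$
gives $\mathbb E\|u_m\|^2\le(a^2+4b)X$ for all $m\ge1$.

**Part (b), large steps.** As in Corollary 1, we may assume $\eta\le2/L$, work in $\mathcal F(\mu,L/2,L/3)$ with $\delta=L/3$, and assume $\tau<32$. The hypothesis $\eta\ge C\eta_1$ gives
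$$\frac{\eta\delta^2}\mu\ge\frac C9,\qquad \theta\ge\frac{C^2}{9\log M}.$$
For $C\ge576$, (2) now forces $\theta<64$. Hence $\log M\ge C^2/576$, so $M$ is as large as we need once $C$ is large. Since $s=\theta\mu/(\eta\delta^2)$, for large $C$ we also have
$$\Delta:=s+\frac{100}{\log M}\le\Bigl(\frac9C+\frac{900}{C^2}\Bigr)\theta\le\frac\theta{200}<\frac12 .$$

Let $K=(\log M)/10$, and let $\psi$ be the function of Lemma 2 in Appendix B. For $v\in\mathbb R^3$, define
$$f_i(v)=\frac\mu2\|v\|^2+\frac L4\psi(v_1,v_2)+\delta\omega_iv_2v_3 .$$
This problem lies in both $\mathcal F(\mu,L/2,L/3)$ and $\mathcal S$. Start from $u_0=(1,0,0)$.

By homogeneity, $\bar u_m=a^m(y_m,0)$, where $y_m$ is gradient descent on $\psi$ with step $\gamma'=\eta L/(4a)$. Here $(M\log M)^{-1/2}\le\gamma'\le1$. Let $m_0=\lceil M^{3/4}\rceil$. Since $\pi/20<1/4$, for large $M$ we have $\gamma'm_0\ge K^2e^{\pi K/2}$ and $m_0\le M/2$. Lemma 2 gives $y_{m_0,2}\ge1-9/K$.

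By (12) and $b<64/M$, for large $M$ we have $n_{m_0}\le4bm_0/(1-2bm_0)\le K^{-2}$. Hence $\mathbb Eu_{m_0,2}\ge a^{m_0}-10/K$. Because $\partial_2\psi\le0$ everywhere, $\mathbb Eu_{m+1,2}\ge a\,\mathbb Eu_{m,2}$. It follows that
$$\mathbb Eu_{m,2}\ge a^M-10/K\ge1-\Delta\qquad(m_0\le m\le M).$$
The third coordinate satisfies $u_{m+1,3}=au_{m,3}-\eta\delta\omega_{i_m}u_{m,2}$. Therefore
$$\mathbb Eu_{M,3}^2\ge(M-m_0)\,b\,a^{2M}(1-\Delta)^2\ge\theta/32 .$$
Altogether, $\mathbb E\|u_M\|^2\ge1-2\Delta+\theta/32>1=\|u_0\|^2$. ∎

### 4.4 Implementation Details

#### 4.4.1 Mini-Batch

The upper bounds use the sampling rule only through (6). If each inner step averages $B$ independent samples, they hold with $\delta^2/B$ in place of $\delta^2$.

#### 4.4.2 Nonsmooth Regularizers

Let $r$ be proper, closed and convex. To minimize $F=f+r$, apply $\operatorname{prox}_{\eta r}$ to the right side of (1). If $r$ separates over the feature blocks, as the $L_1$ norm does, this needs no extra communication.

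**Theorem 3.** *Let the smooth part belong to $\mathcal F(\mu,L,\delta)$, and let $w^*$ minimize $F$. If $\eta\le1/L$ and $\theta\le1/32$, then*
$$\mathbb E\|w_t-w^*\|^2\le2\alpha^t\|w_0-w^*\|^2,\qquad \alpha=\max\{a^M,3/4\}.$$

*Proof.* After decreasing $\mu$ if necessary, assume $a^M=\alpha$. Normalize $w^*=0$ and $F(0)=0$. Write $u_{m+1}=\operatorname{prox}_{\eta r}(u_m-\eta\nabla f(u_m)+\zeta_m)$, where $\zeta_m$ satisfies the moment conditions in (6). Let $S=\sum_{m<M}\sigma_m$.

We begin with a standard one-step estimate (cf. Xiao & Zhang, 2014). The optimality condition of the proximal step, and smoothness with strong convexity, give respectively
$$\eta\bigl(r(u_{m+1})-r(v)\bigr)\le\langle u_m-u_{m+1}-\eta\nabla f(u_m)+\zeta_m,\ u_{m+1}-v\rangle,$$
$$f(u_{m+1})-f(v)\le\langle\nabla f(u_m),u_{m+1}-v\rangle+\tfrac L2\|u_{m+1}-u_m\|^2-\tfrac\mu2\|u_m-v\|^2 .$$
Let $v\in\operatorname{dom}r$ be determined by the past. The point $u_{m+1}$ is within $\|\zeta_m\|$ of the noiseless proximal step, so $\mathbb E\langle\zeta_m,u_{m+1}-v\rangle\le\sigma_m$. Combining these bounds and using $\eta L\le1$,
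$$\mathbb E\bigl[\|u_{m+1}-v\|^2+2\eta F(u_{m+1})\bigr]\le\mathbb E\bigl[a\|u_m-v\|^2+2\eta F(v)\bigr]+2\sigma_m.\tag{13}$$
With $v=0$ and $D'=2\eta\sum_{m=1}^M\mathbb EF(u_m)$, this yields
$$\mathbb E\|u_M\|^2\le\alpha X-\alpha D'+2S .$$

Now let $H(u)=\min_v\{\|u-v\|^2+2\eta MF(v)\}$, and let $p_m$ be the minimizer for $u_m$. Averaging the choices $v=p_m$ and $v=u_{m+1}$ with weights $M/(M+1)$ and $1/(M+1)$ gives
$$H(u_{m+1})\le\frac M{M+1}\bigl(\|u_{m+1}-p_m\|^2+2\eta F(u_{m+1})+2\eta MF(p_m)\bigr).$$
By (13), $\mathbb EH(u_{m+1})\le\mathbb EH(u_m)+2\sigma_m$. Hence $\mathbb EH(u_M)\le2\eta M\mathbb EF(u_j)+2S$ for $1\le j\le M$. Averaging over $j$ gives $\mathbb EH(u_M)\le D'+2S$.

Finally, (13) with $v=p_0$ gives $\mathbb E\|u_m-p_0\|^2\le H(u_0)+2S$. So $Y_m\le4H(u_0)+4S$, and $S\le\theta\max_mY_m$ yields $S\le H(u_0)/7$. Since $2(1+\alpha)/7\le\alpha^2$ for $\alpha\ge3/4$,
$$\mathbb E\bigl[\|u_M\|^2+\alpha H(u_M)\bigr]\le\alpha X+2(1+\alpha)S\le\alpha\bigl(X+\alpha H(u_0)\bigr).$$
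Iterate over the epochs and use $0\le H(u)\le\|u\|^2$. ∎

### 4.5 Complexity Analysis

Following Zhang et al. (2018), we charge $N+M$ gradients for an epoch of (1). The worst-case cost per unit of $\log(1/\epsilon)$ is then
$$T(\eta,M)=\frac{N+M}{\log(1/\rho(\mathcal S))},$$
with $T=\infty$ if $\rho(\mathcal S)\ge1$.

**Theorem 4.** *For $N\ge2$ and $\kappa\ge4$,*
$$\inf_{\eta>0,\ M\ge1}T(\eta,M)=\Theta\Bigl(\frac N{\log(1+\sqrt N/\kappa)}\Bigr).$$
*This order is attained by $M=N$ and $\eta=1/(6L\sqrt N)$, which do not depend on $\mu$. With these parameters, $\mathbb E\|w_t-w^*\|^2\le\epsilon\|w_0-w^*\|^2$ holds for $0<\epsilon<1$ after*
$$O\Bigl(N+\frac{N\log(2/\epsilon)}{\log(1+\sqrt N/\kappa)}\Bigr)$$
*gradients.*

*Proof.* Let $R=\sqrt N/\kappa$. With the stated parameters and $\delta=L$, we have $s=R/6$ and $\tau\le\min\{1/36,1/(6R)\}$. Theorem 1(a) gives
$$\bar\rho\le1-\tfrac25(1-e^{-R/6}),\qquad \bar\rho\le e^{-R/3}+19\tau\le7/R .$$
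Use the first bound for $R\le100$ and the second for $R>100$. Then $\log(1/\bar\rho)=\Omega(\log(1+R))$, which proves the upper bounds.

Conversely, suppose that $\rho=\rho(\mathcal S)<1$. Then $\eta\le2/L$, so $a\ge1/2$. The problem $f_i(w)=\mu w^2/2$ gives $\rho\ge a^{2M}$, and hence $\log(1/\rho)\le4s$. Put $y=\sqrt M/\kappa$.

If $M=1$, then $s\le\min\{1,2y\}$. If $M\ge2$, use the instances of Corollary 1, with $\delta=L/3$. They show that $\tau<32$ and $\rho\ge\nu$. By (2),
$$\tau\ge\frac{\min\{s^2,s\}}{18y^2}.$$
For $s\le1$, this gives $s\le\min\{1,24y\}$. For $s>1$, it gives $\rho\ge\nu\ge\tau/32\ge(24y)^{-2}$.

In every case, $\log(1/\rho)=O(\log(1+y))$. Since $y=R\sqrt{M/N}$, concavity gives $\log(1+y)\le(1+M/N)\log(1+R)$. The lower bound follows. ∎

FD-SVRG sends $2q$ scalars for each inner product. Its optimally tuned communication cost is therefore $2q$ times the quantity in Theorem 4. For $\kappa\ge\sqrt N$, this is $\Theta(q\sqrt N\kappa)$ scalars per unit of $\log(1/\epsilon)$, whereas the original theorem certifies $O(q\kappa^2)$.

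Mini-batches reduce the number of synchronizations. With $B=M=\lceil\sqrt N\rceil$ and $\eta=1/(6L)$, we have $\tau\le1/36$, and an epoch uses $M+1$ tree summations. Theorem 1(a) then gives $O((\sqrt N+\kappa)\log(2/\epsilon))$ tree summations and $O(q(N+\sqrt N\kappa)\log(2/\epsilon))$ scalars in total.

## 5 Conclusion

For strongly convex sums of smooth components, SVRG with fixed epochs and last-iterate snapshots converges at the rate of gradient descent plus an explicit noise term. A one-dimensional quadratic attains this term to leading order. The step-size threshold has order $\max\{1/(\kappa L),1/(L\sqrt M)\}$, and requiring contraction of the distance in every epoch replaces $M$ by $M\log M$. Both thresholds are determined up to absolute constants. Their exact constants remain open.

## Appendix A: Elementary Estimates

**Lemma 1.** *The inequalities (2) hold for $M\ge2$ and $0<a<1$.*

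*Proof.* We have $\frac12\min\{s,1\}\le1-e^{-s}\le z\le\min\{s,1\}$. Multiplying by $\eta\delta^2/\mu$ gives the bounds on $\tau$. The upper bound on $\nu$ follows from $(a^k-a^{M-1})^2\le a^kz^2$.

The lower bound on $\nu$ is equivalent to $(1-a)\nu/b\ge z^3/8$. Each interval $[a^{k+1},a^k]$ has length at most $1-a$, so
$$\frac{(1-a)\nu}b\ge\int_{a^{M-1}}^1(x-a^{M-1})^2\,dx=\frac{(1-a^{M-1})^3}3\ge\Bigl(1-\frac1M\Bigr)^3\frac{z^3}3 .$$
The last step uses concavity of $m\mapsto1-a^m$. This settles $M\ge4$.

For $M=2$, the claim is $(1+a)^3\le8$. For $M=3$, it is $\Lambda^3/8\le2\Lambda-1$ with $\Lambda=1+a+a^2\in[1,3]$. This holds at both endpoints, and hence on the interval by convexity. ∎

## Appendix B: A Gradient Trajectory That Turns

**Lemma 2.** *For every $K\ge10$ there is a convex, $1$-smooth function $\psi:\mathbb R^2\to[0,\infty)$, positively homogeneous of degree two and with $\partial_2\psi\le0$, that has the following property. Let $0<\gamma'\le1$, $y_0=(1,0)$ and $y_{m+1}=y_m-\gamma'\nabla\psi(y_m)$. Then $y_{m,2}\ge1-9/K$ whenever $\gamma'm\ge K^2e^{\pi K/2}$.*

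*Proof.* Let $A_\phi=(\sin\phi,-\cos\phi)$ and
$$\psi(v)=\frac K2\int_0^{\pi/2}e^{-K\phi}\langle A_\phi,v\rangle_+^2\,d\phi,\qquad\text{so that}\qquad \nabla\psi(v)=K\int_0^{\pi/2}e^{-K\phi}\langle A_\phi,v\rangle_+A_\phi\,d\phi .$$
Convexity, homogeneity, $1$-smoothness and $\partial_2\psi\le0$ can be read from these formulas. Inequalities (3) and (5), applied to $\psi$ with step $\gamma'$, give $\|y_m\|\le1$ and $\psi(y_m)\le1/(2\gamma'm)$.

In the nonnegative quadrant, $0\le\partial_1\psi(v)\le v_1$. So the trajectory stays in $[0,1]^2$, its first coordinate is nonincreasing, and its second is nondecreasing. Its total length is therefore at most $2$.

For $v$ in the quadrant, let $v^\perp=(v_2,-v_1)$. Then $\langle A_\phi,v^\perp\rangle=\frac d{d\phi}\langle A_\phi,v\rangle$ and $\langle A_0,v\rangle_+=0$. Integration by parts gives
$$\langle\nabla\psi(v),v^\perp\rangle=\frac K2e^{-\pi K/2}v_1^2+K\psi(v)\ge K\psi(v).$$
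Hence $K\psi(y_m)\le\|\nabla\psi(y_m)\|$. Since $\langle\nabla\psi(v),v\rangle=2\psi(v)$,
$$\|y_m\|^2-\|y_{m+1}\|^2\le4\gamma'\psi(y_m)\le\frac4K\|y_{m+1}-y_m\| .$$
Summing gives $\|y_m\|^2\ge1-8/K$ for all $m$.

For $\pi/2-1/K\le\phi\le\pi/2$, we have $\langle A_\phi,y_m\rangle\ge y_{m,1}-1/K$. Thus
$$\tfrac12e^{-\pi K/2}(y_{m,1}-1/K)_+^2\le\psi(y_m)\le\frac1{2\gamma'm}.$$
If $\gamma'm\ge K^2e^{\pi K/2}$, this gives $y_{m,1}\le2/K$. Then
$$y_{m,2}\ge y_{m,2}^2\ge1-\frac8K-\frac4{K^2}\ge1-\frac9K .$$
∎
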